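# The shortest honest answer to a causal query with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the causal graph is unknown and some variables are hidden, a causal query is usually answered with a table of adjustment sets and effects. We determine how small such an answer can be if it must be *honest*, that is, correct with a prescribed probability in every model at the given sample size $n$. Suppose the outcome has at most $k$ parents besides the treatment in an amenable maximal ancestral graph, and at most $m$ covariates descend from its spouses. For linear Gaussian models with bounded spectrum and up to $e^{\sqrt n}$ covariates, the smallest total length of an honest confidence set is of order
$$\min_{0\le j\le k}\big(m^j/\sqrt n\big)^{2^{j-k}}.$$
With $m$ unrestricted the rate is $n^{-1/2^{k+1}}$, and the only causal assumption needed is that some adjustment set has at most $k$ members. With $m$ fixed, exactly $\binom{k+m}{k}$ rows are necessary and sufficient, and one of them has error $O(n^{-1/2})$. A polynomial-time local search attains both bounds without faithfulness. The lower bounds hold even with faithfulness. We also prove a threshold at $k\sim\log_2\log_2 n$ and nonparametric upper bounds.

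## 1 Introduction

A geneticist has expression data on thousands of genes and wants to know how a phenotype would respond if one gene were suppressed. She does not know the causal graph, and some relevant variables were never measured. Cheng et al. [4] call this a *causal query*. They answer it with an Adjustment Set-Causal Effect Table (ASCET), which pairs each candidate adjustment set with the effect it gives. They stress that the table is useful only if it has few rows and short sets, since each row may cost an experiment.

This paper asks how small the answer can be when it is computed from a finite sample and must still contain the truth.

Tables of possible effects go back to IDA [12] and, with hidden variables, LV-IDA [13]. Cheng et al. show that, for pretreatment covariates and an amenable graph, some adjustment set lies among the neighbours of the treatment and outcome. Their algorithm DICE tabulates the subsets of these neighbours. Entner et al. [6] give complete independence rules for certifying an adjustment set. Li et al. [10] make those rules local, and Liu et al. [11] remove the pretreatment assumption. These guarantees rest on faithfulness and on correct answers to independence tests.

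Faithfulness does not give uniformly consistent estimation [17]. Uniformity can be restored by stronger versions of faithfulness [20, 23], but strong faithfulness excludes a large part of the parameter space [22]. Confidence sets that account for an unknown graph have been built under strong-faithfulness conditions [3] and under equal error variances [21].

Another approach takes a union of intervals over candidate specifications, as is done for invalid instruments [9]. With $p$ covariates there are about $p^k$ candidate sets, so it is unclear whether their union says anything. Ghosh and Rothenhäusler [8] obtain a short interval from several candidate sets by reweighting the target population. When no covariate is harmful to adjust for, the problem is sparse regression, whose optimal interval length is known [2]. To our knowledge, neither the optimal length nor the optimal number of rows was known when unidentified bad controls are present.

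Our contributions are as follows.

- We find the minimax length of an honest answer for every number of bad controls (Theorem 1). For fixed $k$ it tends to zero however many covariates are bad.
- We find the exact minimum number of rows (Theorem 2). It does not depend on the number of covariates.
- We attain both by a local search whose running time is a polynomial of degree independent of $k$ and $m$.
- We locate the size of adjustment set at which honest answers stop shrinking (Theorem 3), and give nonparametric upper bounds for a binary treatment (Theorem 4).

We borrow several ideas. The row count uses the skew form [7] of Bollobás's inequality [1], as in the theory of representative families [14]. The weighted estimates are in the spirit of Combes and Thomas [5]. The recursion behind the exponent $2^{-k}$ is akin to the classical argument that sums of $k$ unit fractions are nowhere dense [18]. The lower bound on length uses Pratt's identity [15].

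## 2 Preliminaries

### 2.1 Notation and basic definitions

We observe a treatment $W$, an outcome $Y$ and covariates $X_1,\dots,X_p$. Sets of covariates are identified with subsets of $[p]$. The data come from a causal DAG with hidden variables. Their law $P$ is Markov to the corresponding maximal ancestral graph (MAG), so m-separation implies conditional independence [16].

A *spouse* of $Y$ is a vertex joined to $Y$ by a bidirected edge. Every vertex counts as its own descendant. The covariates are *pretreatment* if none descends from $W$ or $Y$. The MAG is *amenable* if it contains the edge $W\to Y$ and this edge is visible, as defined in [4]. Visibility holds in particular when $W$ has a parent that is not adjacent to $Y$.

We use the following published result.

**Skew Bollobás theorem** [7]. *Let $(S_a,B_a)$, $a=1,\dots,N$, be pairs of disjoint sets with $|S_a|\le k$ and $|B_a|\le m$. If $S_a\cap B_b\ne\emptyset$ whenever $a<b$, then $N\le\binom{k+m}{k}$.*

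### 2.2 Adjustment sets and honest answers

For $Z\subseteq[p]$ put
$$\mu_Z=\mathbb E[Y\mid W,X_Z],\qquad CE_Z=\mathbb E[\mu_Z(1,X_Z)-\mu_Z(0,X_Z)].$$
For Gaussian $P$, $CE_Z$ is the coefficient of $W$ in the regression of $Y$ on $(W,X_Z)$. We write $\theta$ for the causal effect, so $CE_Z=\theta$ for every adjustment set $Z$.

**Definition 1 (Type).** A pair $(P,\theta)$ has *type $(k,m)$* if there are disjoint sets $K,B\subseteq[p]$ with $|K|\le k$ and $|B|\le m$ such that
$$\theta=CE_K,\qquad \mu_{[p]\setminus B}=\mu_K .$$

We call the members of $B$ *bad controls*. The analyst knows neither $K$ nor $B$. For $m=p$ one may take $B=[p]\setminus K$, so every model with an adjustment set of size at most $k$ has type $(k,p)$.

**Lemma 1.** *Suppose the covariates are pretreatment and the MAG is amenable. If $Y$ has at most $k$ parents besides $W$, and at most $m$ covariates descend from spouses of $Y$, then $(P,\theta)$ has type $(k,m)$.*

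*Proof.* Let $K$ be those parents and $B$ those descendants. The proof of Theorem 1 in [4] shows that $K$ is an adjustment set. In an ancestral graph, no descendant of a spouse of $Y$ is an ancestor of $Y$. Hence $B$ is disjoint from $K$ and contains all descendants of its members.

Consider a path from $Y$ to a covariate outside $K\cup B$. The vertex $Y$ has no children. If the next vertex is a parent of $Y$, it is a non-collider in $K\cup\{W\}$. Otherwise it is a spouse. Follow the path from that spouse for as long as the edges are directed forwards. We stay in $B$, so we stop before the end of the path, at a collider with no descendant in $K\cup\{W\}$.

In both cases $K\cup\{W\}$ blocks the path. Hence $\mu_{[p]\setminus B}=\mu_K$. ∎

**Definition 2 (Model classes).** Fix $\kappa>1$. The class $\mathcal P(k,m)$ consists of the pairs of type $(k,m)$ in which $P=N(0,\Sigma)$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The subclass $\mathcal P^\circ(k,m)$ consists of those generated by a *faithful* linear Gaussian structural model that satisfies the hypotheses of Lemma 1.

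Neither class assumes a sparse graph among the covariates or a minimum strength for edges.

**Definition 3 (Honesty).** Fix $\alpha\in(0,1)$. A measurable random set $\mathcal C\subseteq\mathbb R$, computed from $n$ independent observations, is *honest* over a class $\mathcal Q$ if $P^n(\theta\in\mathcal C)\ge1-\alpha$ for all $(P,\theta)\in\mathcal Q$. The *minimax length* is
$$\ell(\mathcal Q)=\inf_{\mathcal C\text{ honest}}\ \sup_{\mathcal Q}\ \mathbb E\,\mathrm{Leb}(\mathcal C).$$

The set $\mathcal C$ need not be an interval. Pratt's identity $\mathbb E\,\mathrm{Leb}(\mathcal C)=\int P^n(x\in\mathcal C)\,dx$ shows that a short honest set rejects most false values of the effect.

## 3 Local search for an honest answer

### 3.1 The theorems

Throughout, $k\ge1$, $p\ge k+2$, $1\le m\le p$ and $\log p\le\sqrt n$. Positive constants $c,C,C_0,\dots$ depend only on $(k,\kappa,\alpha)$. Constants with subscript $m$ may also depend on $m$.

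Put $\varepsilon=n^{-1/2}$ and
$$\psi_0=\varepsilon,\qquad q_r=\min\{m,\psi_{r-1}^{-1/2}\},\qquad \psi_r=q_r\psi_{r-1}\qquad(1\le r\le k).\tag{1}$$
Then $q_r\ge1$ and $\psi_r\le1$. Each step takes the smaller of $m\psi_{r-1}$ and $\sqrt{\psi_{r-1}}$. Once the square root is smaller, it stays smaller. Both operations are monotone, so
$$\psi_k=\min_{0\le j\le k}\big(m^j/\sqrt n\big)^{2^{j-k}}.$$

**Theorem 1 (Optimal length).**
$$c\,\psi_k\ \le\ \ell(\mathcal P^\circ(k,m))\ \le\ \ell(\mathcal P(k,m))\ \le\ C\,\psi_k .$$
*For $n\ge C$, Algorithm 1 attains the upper bound. The lower bound holds even among models in which $Y$ has one spouse and at most $k+2$ covariates are adjacent to $W$ or $Y$.*

**Theorem 2 (Optimal number of rows).** *Let $L=\binom{k+m}{k}$.*

*(a) For $n\ge C_m$, Algorithm 1 followed by the pruning in Section 3.5 returns at most $L$ sets, each of size at most $k$. In every model of $\mathcal P(k,m)$, with probability at least $1-\alpha$, one of them gives a least-squares estimate within $C_m/\sqrt n$ of $\theta$.*

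*(b) Let $p\ge k+m+1$. For every $n$ and every procedure that returns $L'<L$ numbers,*
$$\sup_{\mathcal P^\circ(k,m)}P^n(\text{every returned number is at least }c_m\text{ from }\theta)\ \ge\ 1-L'/L .$$

**Example.** For $k=2$ there are three regimes.

| Bad controls | Minimax length |
|---|---|
| $m\le n^{1/6}$ | $m^2n^{-1/2}$ |
| $n^{1/6}\le m\le n^{1/4}$ | $m^{1/2}n^{-1/4}$ |
| $m\ge n^{1/4}$ | $n^{-1/8}$ |

The last rate is unavoidable even if $W$ and $Y$ have only four neighbouring covariates. A table of $2^4$ rows with root-$n$ error bars therefore cannot be honest in that regime, however the neighbours are learned.

Since $|\theta|\le\kappa$, the interval $[-\kappa,\kappa]$ proves the upper bound of Theorem 1 for bounded $n$. In the rest of this section, $n$ exceeds a suitable constant.

### 3.2 Estimating the rows

Write $X_0=W$ and $Z^+=Z\cup\{0\}$. Let $\hat\Sigma$ be the sample second-moment matrix, and let $G$ be its block indexed by $\{0,\dots,p\}$.

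Let $\hat\beta(Z)$ be the least-squares coefficient vector of $Y$ on $X_{Z^+}$, padded with zeros. Put $\widehat{CE}_Z=\hat\beta_0(Z)$. The sample covariances of the residual with the regressors form the vector
$$g(Z)=\hat\Sigma_{\cdot Y}-G\hat\beta(Z),$$
which vanishes on $Z^+$.

Put $\Delta=C_0n^{-1/4}$, and let $\mathcal E$ be the event that every entry of $\hat\Sigma-\Sigma$ is at most $\Delta$ in absolute value. Bernstein's inequality gives
$$P^n(\mathcal E^c)\le2(p+2)^2\exp(-cC_0^2\sqrt n).$$
Choose $C_0$, depending only on $\kappa$ and $\alpha$, so that this is at most $\alpha/2$. On $\mathcal E$, principal submatrices of $\hat\Sigma$ of bounded size have eigenvalues in $[1/(2\kappa),2\kappa]$.

Treating all covariates alike would cost a factor $\sqrt{\log p}$. We avoid this by weighting each covariate according to how strongly chains of correlations connect it to $W$.

Let $\tau\in(0,1]$ be a constant fixed in Lemma 4, and put $f=4\Delta/\tau\le1$. Define
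$$A_{ij}=\frac{G_{ij}^2}{8\kappa^2}\,\mathbf 1\{|G_{ij}|>2\Delta\},\qquad (w_j^2)_{j=0}^p=(I-A)^{-1}(e_0+f^2\mathbf 1),\tag{2}$$
where $e_0$ is the coordinate vector of $W$ and $w_j\ge0$. If some row sum of $A$ exceeds $1/2$, set all weights to 1 instead.

**Lemma 2.** *There are nonrandom $u_j\ge0$ with $\sum_ju_j^2\le2$ such that the following hold on $\mathcal E$.*

1. *$w_0\ge1$, and $f\le w_j\le\min\{2,\,u_j+2f\}$ for all $j$.*
2. *$|G_{ij}|\,w_j\le4\kappa\,w_i$ for all $i,j$.*
3. *For each $i$, at most $8\kappa^2/\tau^2$ indices $j$ satisfy $|G_{ij}|\,w_j>\tau w_i$.*

*Proof.* On $\mathcal E$, $|G_{ij}|>2\Delta$ implies $|G_{ij}|\le2|\Sigma_{ij}|$. Thus $A\le A^\circ$ entrywise, where $A^\circ_{ij}=\Sigma_{ij}^2/(2\kappa^2)$. The rows of $\Sigma$ have Euclidean norm at most $\kappa$, so the symmetric matrix $A^\circ$ has row sums at most $1/2$.

Put $(u_j^2)_j=\sum_{r\ge0}(A^\circ)^re_0$. Then $\sum_ju_j^2\le2$. The Neumann series for (2) gives $w_0^2\ge1$ and $f^2\le w_j^2\le u_j^2+2f^2$. This proves claim 1.

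By (2), $\sum_jA_{ij}w_j^2\le w_i^2$. This gives claims 2 and 3 for the entries with $|G_{ij}|>2\Delta$. The remaining entries satisfy $|G_{ij}|w_j\le4\Delta=\tau f\le\tau w_i$. ∎

Define the *residual score* of covariate $j$ at the set $Z$ by
$$s_j(Z)=w_j\,|g_j(Z)|.$$
Fix a model in $\mathcal P(k,m)$, with sets $K$ and $B$ as in Definition 1.

**Lemma 3.** *There is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-\alpha$ on which*
$$|\widehat{CE}_K-\theta|\le C_1\varepsilon\qquad\text{and}\qquad s_j(K)\le C_1\varepsilon\quad\text{for all }j\notin B.$$

*Proof.* Let $\beta$ be the population coefficient vector for $K$, so $\|\beta\|\le\kappa$. Let $z_j$ be the sample mean of $X_j(Y-\mu_K)$. For $j\notin B$, including $j=0$, Definition 1 gives $\mathbb Ez_j=0$. Hence $\mathbb Ez_j^2\le C/n$, and $|z_j|\le C\Delta$ on $\mathcal E$.

By Markov's inequality, with probability at least $1-\alpha/2$,
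$$\sum_{j\in K^+}z_j^2+\sum_{j\notin B}u_j^2z_j^2\le C/n .$$
Let $\mathcal E'$ be the intersection of this event with $\mathcal E$. On it, the normal equations give $\|\hat\beta(K)-\beta\|\le C\varepsilon$.

Finally, $g(K)=z-G(\hat\beta(K)-\beta)$. So for $j\notin B$,
$$s_j(K)\le(u_j+2f)|z_j|+C\varepsilon\le C(\varepsilon+\Delta^2),$$
and $\Delta^2=C_0^2\varepsilon$. ∎

### 3.3 Choosing the next covariate

Suppose the search has reached a proper subset $S$ of $K$. We give two ways to shortlist the next covariate. For each, either the shortlist meets $K$, or $S$ already gives nearly the right effect. If a shortlist asks for more covariates than remain, it contains them all.

**Lemma 4.** *There are constants $\tau$, $b$ and $C_2\ge C_1$, with $b$ an integer, such that the following holds on $\mathcal E'$. Let $S\subsetneq K$. Suppose $K$ contains none of the $m+b$ covariates outside $S$ with the largest scores $s_j(S)$. Then*
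$$|\widehat{CE}_S-\widehat{CE}_K|\le C_2\varepsilon\qquad\text{and}\qquad s_j(S)\le C_2\varepsilon\quad\text{for all }j\notin B.$$

*Proof.* Put $d=\hat\beta(K)-\hat\beta(S)$ and $s^*=\max_{j\in K\setminus S}s_j(S)$. Then $g(S)=g(K)+Gd$. Writing $F=G_{K^+K^+}$, we obtain $d_{K^+}=F^{-1}g_{K^+}(S)$.

By Cramer's rule, $(F^{-1})_{ij}$ is a signed sum of at most $k!$ products of entries, divided by $\det F\ge(2\kappa)^{-k-1}$. Each product contains the entries along a path from $i$ to $j$, which is empty if $i=j$. Applying Lemma 2(2) along this path gives $w_i|(F^{-1})_{ij}|\le Cw_j$.

Since $g(S)$ vanishes on $S^+$, it follows that
$$w_i|d_i|\le C_*s^*\qquad(i\in K^+).\tag{3}$$
Here $C_*\ge1$ depends on $k$ and $\kappa$ but not on $\tau$. For $j\notin B$, Lemma 3 and (3) give
$$s_j(S)\le C_1\varepsilon+C_*s^*\sum_{i\in K^+}\frac{|G_{ij}|\,w_j}{w_i}.\tag{4}$$

Take $\tau=1/(2(k+1)C_*)$ and an integer $b>8\kappa^2(k+1)/\tau^2$. By Lemma 2(3), fewer than $b$ covariates outside $B$ have $s_j(S)>C_1\varepsilon+s^*/2$.

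The shortlist has $m+b$ members, so one of them has score at most $C_1\varepsilon+s^*/2$. Its score is also at least $s^*$, because no member of $K\setminus S$ was shortlisted. Hence $s^*\le2C_1\varepsilon$.

The first conclusion is now (3) with $i=0$. The second follows from (4) and Lemma 2(2). ∎

The second shortlist does not use the bound on $|B|$. Let $\hat\Sigma^S$ be the sample partial covariance matrix given $X_S$. Define the *association score*
$$a_j(S)=(\hat\Sigma^S_{jW})^2+(\hat\Sigma^S_{jY})^2 .$$

**Lemma 5.** *On $\mathcal E$, let $S\subsetneq K$. Suppose $K$ contains none of the $M$ covariates outside $S$ with the largest scores $a_j(S)$. Then*
$$|\widehat{CE}_S-\widehat{CE}_K|\le C(1/M+\varepsilon).$$

*Proof.* The population partial covariance matrix has norm at most $\kappa$, so the population scores sum to at most $2\kappa^2$. On $\mathcal E$, each sample partial covariance is within $C\Delta$ of its population value. Thus the $M$-th largest sample score is at most $C(1/M+\Delta^2)$. So is the score of every member of $D=K\setminus S$.

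Passing from $S$ to $K$ subtracts
$$\hat\Sigma^S_{(W,Y),D}\,(\hat\Sigma^S_{DD})^{-1}\,\hat\Sigma^S_{D,(W,Y)}\tag{5}$$
from the $2\times2$ partial covariance matrix of $(W,Y)$. The norm of (5) is at most $2\kappa\sum_{j\in D}a_j(S)$.

The estimate $\widehat{CE}_S=\hat\Sigma^S_{WY}/\hat\Sigma^S_{WW}$ is a Lipschitz function of that $2\times2$ matrix, whose eigenvalues lie in $[1/(2\kappa),2\kappa]$. The claim follows. ∎

### 3.4 The search algorithm

**Algorithm 1 (Honest causal query).**

*Input:* the sample and $k,m,\kappa,\alpha$.
*Output:* a table of sets and intervals, and the union $\mathcal C$ of the intervals.

Compute (1) and (2), then call Search($\emptyset$). The procedure Search($S$) is:

1. Put $r=k-|S|$. Record $S$ with the interval $\widehat{CE}_S\pm C_3\psi_r$.
2. If $r=0$, return.
3. If $q_r=m$, shortlist the $m+b$ covariates outside $S$ with the largest $s_j(S)$.
4. If $q_r<m$, shortlist the $\lceil q_r\rceil$ covariates outside $S$ with the largest $a_j(S)$.
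5. Call Search($S\cup\{j\}$) for each shortlisted $j$.

*Proof of the upper bound in Theorem 1.* A call at level $r$ makes at most $Cq_r$ further calls. The number of calls at level $r$ is therefore at most
$$Cq_k\cdots q_{r+1}=C\psi_k/\psi_r .$$
Each records an interval of length $2C_3\psi_r$. Summing over the $k+1$ levels gives $\mathrm{Leb}(\mathcal C)\le C\psi_k$ for every sample.

For honesty, work on $\mathcal E'$. Start from $\emptyset$ and add a shortlisted member of $K$ whenever there is one. This ends at a recorded set $S\subseteq K$, at some level $r$.

Either $S=K$, or Lemma 4 applies, or Lemma 5 applies with $1/M\le1/q_r=\sqrt{\psi_{r-1}}=\psi_r$. Since $\varepsilon\le\psi_r$, every case gives $|\widehat{CE}_S-\widehat{CE}_K|\le C\psi_r$. By Lemma 3, the interval recorded for $S$ contains $\theta$ when $C_3$ is large enough. ∎

**Time-complexity analysis.** Computing $\hat\Sigma$ and the weights takes $O(np^2+p^3)$ arithmetic operations. There are $O(\psi_k/\varepsilon)=O(\min\{m^k,\sqrt n\})$ calls, each costing $O(p)$. The hidden constants depend on $k$, but the total time is $O(np^2+p^3)$ for every $k$ and $m$.

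### 3.5 Removing redundant rows

Now fix $m$ and take $n\ge m^{2k+2}$, so that $q_r=m$ at every level. For a recorded set $S$, put
$$B(S)=\{j:s_j(S)>C_2\varepsilon\}.$$
This set is disjoint from $S$. Call $S$ *plausible* if $|B(S)|\le m$.

The next lemma lets us order plausible rows whose estimates differ.

**Lemma 6.** *Let $2\le l\le L+1$. Let $S_1,\dots,S_l$ have size at most $k$ and satisfy $S_a\cap B(S_{a+1})=\emptyset$ for all $a$, with indices taken modulo $l$. On $\mathcal E$, for $n\ge C_m$, the estimates $\widehat{CE}_{S_a}$ differ pairwise by at most $C'_m\varepsilon$.*

*Proof.* Restrict all vectors and matrices to $\bigcup_aS_a^+$, which has at most $k(L+1)+1$ elements. Renumber these coordinates so that $w_1\ge w_2\ge\cdots$. Write
$$\beta^a=\hat\beta(S_a),\qquad g^a=g(S_a),\qquad d^a=\beta^{a+1}-\beta^a .$$
Then $Gd^a=g^a-g^{a+1}$ and $\sum_ad^a=0$. By hypothesis, $|g^{a+1}_j|\le C_2\varepsilon/w_j$ on the support of $d^a$.

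Fix $r$. Let $\Pi$ project onto the first $r$ coordinates, and put $x_r=\max_a\|\Pi d^a\|$. The vectors $\beta^a$ and $g^a$ have disjoint supports, so
$$\langle\Pi\beta^a,g^a\rangle=0,\qquad \langle\Pi\beta^a,g^{a+1}\rangle=-\langle\Pi d^a,g^{a+1}\rangle .$$

The increments of $\langle\Pi\beta^a,G\Pi\beta^a\rangle$ sum to zero around the cycle. Therefore
$$\begin{aligned}\sum_a\langle\Pi d^a,G\Pi d^a\rangle&=-2\sum_a\langle\Pi\beta^a,G\Pi d^a\rangle\\&=-2\sum_a\langle\Pi d^a,g^{a+1}\rangle+2\sum_a\langle\Pi(\beta^a-\beta^1),G(I-\Pi)d^a\rangle .\end{aligned}$$
The last step substitutes $G\Pi d^a=g^a-g^{a+1}-G(I-\Pi)d^a$ and uses $\sum_ad^a=0$.

The left side is at least $x_r^2/(2\kappa)$. The first sum on the right is at most $C_mx_r\varepsilon/w_r$ in absolute value.

For the second sum, $\|\Pi(\beta^a-\beta^1)\|\le lx_r$. For $i\le r<j$, Lemma 2(2) gives $|G_{ij}|\le4\kappa w_j/w_r$, and $|d_j^a|\le x_j$. Combining these bounds,
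$$w_rx_r\le C_m\varepsilon+C_m\sum_{j>r}w_jx_j .$$

Downward induction on $r$ gives $w_rx_r\le C_m\varepsilon$ for all $r$, with a larger constant. The coordinate of $W$ has weight at least 1, so consecutive estimates differ by at most $C_m\varepsilon$. Summing along the cycle finishes the proof. ∎

The pruning step scans the plausible sets in any order. It accepts a set if its estimate is more than $C'_m\varepsilon$ from all those already accepted. It stops after $L$ acceptances.

*Proof of Theorem 2(a).* Work on $\mathcal E'$. Suppose $L+1$ plausible sets had estimates pairwise more than $C'_m\varepsilon$ apart. For distinct sets $S,S'$ among them, draw an arc from $S$ to $S'$ when $S\cap B(S')=\emptyset$.

By Lemma 6 this digraph is acyclic. Order the sets so that every arc points backwards. Then $S_a\cap B(S_{a'})\ne\emptyset$ whenever $a<a'$, which contradicts the skew Bollobás theorem.

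So stopping at $L$ acceptances loses nothing, and every plausible estimate is within $C'_m\varepsilon$ of an accepted one.

The set $S\subseteq K$ reached in the proof of Theorem 1 has $B(S)\subseteq B$ and $|\widehat{CE}_S-\theta|\le C\varepsilon$, by Lemmas 3 and 4. It is therefore plausible, and the claim follows. ∎

## 4 Lower bounds

### 4.1 Many explanations of one distribution

**Lemma 7.** *Let $P$ be centred Gaussian, with covariance eigenvalues in $(1/\kappa,\kappa)$. Partition $[p]$ into $K,H,N,J$, with $H$ and $J$ nonempty. Suppose that:*

- *the covariates in $J$ are independent of each other and of all other variables;*
- *$X_N$ is independent of $(W,Y,X_K)$ given $X_H$;*
- *$CE_K\ne0$.*

*Then $P^n$ is a total-variation limit of sampling laws of models in $\mathcal P^\circ(|K|,|H|+|N|)$ whose effect is exactly $CE_K$. In these models the spouses of $Y$ are $H$, and $|K|+|H|+1$ covariates are adjacent to $W$ or $Y$.*

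*Proof.* Pick $j_*\in J$ and introduce hidden variables $U_1,U_2$. Put a complete DAG on each of $K$, $H$ and $N$. Add all edges of the forms
$$K\to W,Y,H;\qquad H\to N;\qquad U_1\to W,H;\qquad U_2\to Y,H;\qquad X_{j_*}\to W\to Y.$$

The covariates are pretreatment. The set $K\cup\{W\}$ separates $X_{j_*}$ from $Y$, and $H$ separates $N$ from $W$ and $Y$. So in the MAG the edge $W\to Y$ is visible, the parents of $Y$ are $K\cup\{W\}$, and its spouses are $H$. The descendants of these spouses are $H\cup N$. The covariates adjacent to $W$ or $Y$ are $K\cup H\cup\{j_*\}$.

We next represent $P$ on this DAG, giving $X_{j_*}\to W$ coefficient zero. Let $R_1$ be the residual of $W$ on $X_K$, and $R_2$ the residual of $Y$ on $(W,X_K)$. They are independent, with variances $v_1$ and $v_2$. Under $P$,
$$X_H=TX_K+t_1R_1+t_2R_2+R,$$
where $T$ is a matrix, $t_1,t_2$ are vectors, and $R$ is independent noise with covariance $Q\succ0$.

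For small $\delta>0$, generate $R_i$ as $U_i$ plus independent noise, with $\operatorname{Var}U_i=(1-\delta)v_i$. Generate $W$ and $Y$ by their regression equations, and set
$$X_H=TX_K+\frac{t_1U_1+t_2U_2}{1-\delta}+R',\qquad \operatorname{Cov}R'=Q-\frac{\delta}{1-\delta}\sum_{i=1}^2v_it_it_i^{\top}\succ0 .$$
Generate $X_N$ from its conditional law given $X_H$. The complete DAGs on $H$ and $N$ absorb the correlations within the two noise vectors. This model has law $P$ and effect $CE_K$.

Unfaithful parameter values of a linear model form a null set [19, Theorem 3.2]. We may therefore approximate this model by faithful ones. Rescaling $Y$ by factors tending to 1 makes each effect exactly $CE_K$. The covariances converge to that of $P$, which gives convergence in total variation and, eventually, the eigenvalue bounds. ∎

In each of these faithful models, the independence rule of [6] identifies the effect, with $X_{j_*}$ as witness. The lower bounds thus measure the cost of honesty at a finite sample size.

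### 4.2 One confounder with many proxies

Let $\xi,e_W,e_Y,e_1,e_2,\dots$ be independent standard normal variables. For a small constant $\sigma\in(0,1)$ and weights $x_i>0$ with $\sum_ix_i\le\sigma^2$, put
$$W=\sigma\xi+e_W,\qquad Y=\sigma\xi+e_Y,\qquad X_i=\sqrt{x_i}\,\xi+e_i .\tag{6}$$
The covariates are $\xi$, the proxies $X_i$, and at least one further independent standard normal variable. Call this law $P$.

Its covariance is $I+O(\sigma)$ in operator norm, however many proxies there are. Fix $\sigma=\sigma(\kappa)$ so that its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

For a set $K$ of proxies, write $x(K)=\sum_{i\in K}x_i$. Then $\operatorname{Var}(\xi\mid X_K)=1/(1+x(K))$, and so
$$CE_K=\frac{\sigma^2}{1+\sigma^2+x(K)} .\tag{7}$$

**Lemma 8.** *Let $\mathcal K$ be a family of sets of at most $k$ proxies, each omitting at most $m-1$ proxies. Suppose the sums $x(K)$, $K\in\mathcal K$, are pairwise at least $\delta$ apart, where $\delta\le\varepsilon$. Then*
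$$\ell(\mathcal P^\circ(k,m))\ge c\,|\mathcal K|\,\delta,$$
*with $c$ depending only on $\kappa$ and $\alpha$. This remains true for the subclass in which $Y$ has one spouse and at most $k+2$ covariates are adjacent to $W$ or $Y$.*

*Proof.* Let $P_t$ be the law obtained by replacing $Y$ with $Y+tW$. Then
$$\mathrm{KL}(P_t^n,P^n)=nt^2(1+\sigma^2)/2\le nt^2 .$$
Choose $\rho=\rho(\kappa,\alpha)>0$ small. For $|t|\le\rho\varepsilon$, the eigenvalues stay in $(1/\kappa,\kappa)$ and $CE_K+t>0$. By Pinsker's inequality, $P_t^n$ is then within $(1-\alpha)/2$ of $P^n$ in total variation.

Let $\mathcal C$ be honest. Apply Lemma 7 to $P_t$, with $H=\{\xi\}$ and $N$ the proxies outside $K$. Honesty passes to the limit, so $P_t^n(CE_K+t\in\mathcal C)\ge1-\alpha$. Hence
$$P^n(CE_K+t\in\mathcal C)\ge(1-\alpha)/2\qquad(K\in\mathcal K,\ |t|\le\rho\varepsilon).$$

By (7), the numbers $CE_K$ are pairwise at least $c\delta$ apart. The points $CE_K+t$ therefore fill a set of measure at least $c|\mathcal K|\delta$. Pratt's identity gives $\mathbb E_P\mathrm{Leb}(\mathcal C)\ge c|\mathcal K|\delta$.

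By Lemma 7, $P^n$ is itself a limit of laws in the subclass. Fatou's lemma, applied in Pratt's identity, transfers the bound to the supremum over that subclass. ∎

*Proof of the lower bound in Theorem 1.* Replacing $m$ by $\min\{m,p-k-1\}\ge m/(k+2)$ changes $\psi_k$ by at most a constant factor. So assume $p\ge m+k+1$.

Use $k$ groups of proxies. Group $r$ has $M_r=1+\lfloor(q_r-1)/k\rfloor$ members, with weights
$$x_{r,i}=\frac{\sigma^2}{k}\,i\,\psi_{r-1}\qquad(1\le i\le M_r).$$
We have $q_r/(k+1)\le M_r\le q_r$ and $q_r^2\psi_{r-1}\le1$. The weights therefore sum to at most $\sigma^2$.

Let $\mathcal K$ consist of the sets with one member from each group. Each omits $\sum_r(M_r-1)\le m-1$ proxies. In particular, the construction fits in $m+k+1$ covariates.

Take two sets in $\mathcal K$, and let $r$ be the last group in which they differ. Since $(M_l-1)\psi_{l-1}\le\psi_l-\psi_{l-1}$, their sums differ by at least
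$$\frac{\sigma^2}{k}\Big(\psi_{r-1}-\sum_{l<r}(\psi_l-\psi_{l-1})\Big)=\frac{\sigma^2\varepsilon}{k}.$$
Finally, $|\mathcal K|=\prod_rM_r\ge(k+1)^{-k}\psi_k/\varepsilon$. Lemma 8 gives the bound $c\psi_k$. ∎

*Proof of Theorem 2(b).* Use (6) with $k+m$ proxies of weights $x_i=\sigma^22^{-i}$, and do not include $\xi$ among the covariates. By (7), the $L$ sets of $k$ proxies give distinct effects. Let $2c_m$ be their smallest gap.

A returned number is at distance less than $c_m$ from at most one of these effects. So under $P^n$, some $CE_K$ is missed with probability at least $1-L'/L$. Apply Lemma 7 to that $K$, with $H$ the other $m$ proxies and $N=\emptyset$. ∎

## 5 Long adjustment sets and nonlinear models

The exponent $2^{-k}$ comes from a property of the ASCET itself. Cheng et al. measure the sensitivity of the table to a single covariate. Here we use its total sensitivity to disjoint blocks of covariates.

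**Lemma 9.** *Let $h$ be a real function on sets of size at most $k$. Suppose that*
$$\sum_i|h(S\cup D_i)-h(S)|\le\Lambda\tag{8}$$
*whenever $S,D_1,D_2,\dots$ are pairwise disjoint and $|S\cup D_i|\le k$. For $0<\eta\le\Lambda$, the $\eta$-neighbourhood of the range of $h$ has measure at most $16k\Lambda(\eta/\Lambda)^{2^{-k}}$.*

*Proof.* Rescale so that $\Lambda=1$. Let $\lambda_r$ be the largest measure of the $\eta$-neighbourhood of $\{h(Z):Z\supseteq S\}$, over sets $S$ of size $k-r$. Then $\lambda_0=2\eta$.

Given $S$ and $t>0$, choose a maximal family of disjoint blocks $D$ with $|h(S\cup D)-h(S)|>t$. By (8), their union has at most $k/t$ elements. Any $Z\supseteq S$ either contains one of these elements or satisfies $|h(Z)-h(S)|\le t$. Hence
$$\lambda_r\le2(t+\eta)+(k/t)\lambda_{r-1}.$$
Taking $t=3k\eta^{2^{-r}}$ proves $\lambda_r\le16k\eta^{2^{-r}}$ by induction. ∎

**Theorem 3 (Threshold for the size of an adjustment set).** *Let $n\le p\le e^{\sqrt n}$, and let $k$ depend on $n$.*

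*(a) If $k\le(1-\gamma)\log_2\log_2n$ for a fixed $\gamma>0$, then $\ell(\mathcal P(k,p))\to0$.*

*(b) If $k\ge\log_2\log_2n$, then $\liminf\ell(\mathcal P^\circ(k,p))>0$.*

*Proof.* (a) The population version of (5) shows that $h(Z)=CE_Z$ satisfies (8), with $\Lambda$ depending only on $\kappa$. On $\mathcal E$, every estimate with $|Z|\le k$ has error $O(k\Delta)$, which is at most $\eta=n^{-1/5}$ for large $n$.

On $\mathcal E$, the union of the intervals $\widehat{CE}_Z\pm\eta$ therefore contains $\theta$. By Lemma 9, its measure is at most $16k\Lambda(2\eta/\Lambda)^{2^{-k}}$. Return this union if it obeys that bound, and the empty set otherwise. The bound tends to zero because $2^{-k}\log_2n\ge(\log_2n)^\gamma$.

(b) Put $k_0=\lceil\log_2\log_2n\rceil-1$ and $t_l=2^{-2^l-l-1}$. In (6), use groups $l=0,\dots,k_0-1$. Group $l$ has $M_l=t_l/t_{l+1}=2^{2^l+1}$ proxies, with weights $\sigma^2it_{l+1}/2$ for $1\le i\le M_l$.

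Since $M_lt_l=2^{-l}$, the weights sum to at most $\sigma^2$. There are at most $4\sqrt n$ proxies. The sums with one proxy from each group form an arithmetic progression with $t_0/t_{k_0}$ terms and step $\delta=\sigma^2t_{k_0}/2\le\varepsilon$. Lemma 8 gives the lower bound $c\sigma^2/8$, which does not depend on $n$ or $k$. ∎

We finish with a binary treatment and covariates of any kind. Norms are now $L^2(P)$ norms. Let $e(X)=P(W=1\mid X)\in(0,1)$, and assume that $Y$ and
$$\nu=\frac{W}{e(X)}-\frac{1-W}{1-e(X)}$$
are square integrable. Put $R_Z=\|Y-\mu_Z\|^2$.

**Theorem 4 (Nonparametric upper bounds).** *Suppose we have estimates of $CE_Z$ and $R_Z$ with error at most $\eta$ for all $|Z|\le k$.*

*(a) These estimates determine a list of at most $\binom{k+m}{k}$ numbers. Whenever $(P,\theta)$ has type $(k,m)$, one of them is within $\eta+\|\nu\|\sqrt{2\eta}$ of $\theta$. In particular, at most $\binom{k+m}{k}$ effects are compatible with $P$.*

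*(b) Assume the following analogue of the eigenvalue bound. For all $S,D_1,D_2,\dots$ as in Lemma 9, and all square-integrable $f_i(W,X_{S\cup D_i})$ with $\mathbb E[f_i\mid W,X_S]=0$,*
$$\Big\|\sum_if_i\Big\|^2\le\kappa\sum_i\|f_i\|^2 .$$
*Put $\Lambda=\kappa\|\nu\|\|Y\|$, and let $0<2\eta\le\Lambda$. If some adjustment set has size at most $k$, then the union of the intervals $\widehat{CE}_Z\pm\eta$ contains $\theta$ and has measure at most $16k\Lambda(2\eta/\Lambda)^{2^{-k}}$.*

*Proof.* Conditioning on $X$ gives $CE_Z=\mathbb E[\nu\mu_Z]$.

(a) Order the sets of size at most $k$ by estimated $R_Z$, breaking ties in a fixed way. For each $B'$ with $|B'|\le m$, put on the list the first set disjoint from $B'$, with its estimated effect. A set listed for $B'$ is preceded only by sets that meet $B'$. The skew Bollobás theorem therefore bounds the length of the list.

Let $Z$ be the set listed for the true $B$. Then $R_Z\le R_K+2\eta$. Since $Z\cap B=\emptyset$ and $\mu_K=\mu_{[p]\setminus B}$, Pythagoras' theorem gives
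$$\|\mu_Z-\mu_K\|^2=R_Z-R_K\le2\eta .$$
Cauchy–Schwarz gives $|CE_Z-\theta|\le\|\nu\|\sqrt{2\eta}$. The last assertion is the case $\eta=0$.

(b) Let $\Pi_i$ be the orthogonal projection
$$V\mapsto\mathbb E[V\mid W,X_{S\cup D_i}]-\mathbb E[V\mid W,X_S].$$
For any square-integrable $V$,
$$\sum_i\|\Pi_iV\|^2=\Big\langle V,\sum_i\Pi_iV\Big\rangle\le\|V\|\Big(\kappa\sum_i\|\Pi_iV\|^2\Big)^{1/2}.$$
Hence $\sum_i\|\Pi_iV\|^2\le\kappa\|V\|^2$.

Since $CE_{S\cup D_i}-CE_S=\langle\Pi_i\nu,\Pi_iY\rangle$, Cauchy–Schwarz gives (8). The union of the intervals lies in the $2\eta$-neighbourhood of the population values, so Lemma 9 applies. The interval of the adjustment set contains $\theta$. ∎

## 6 Conclusion

A causal query with hidden variables has an honest answer of vanishing length without faithfulness, provided a short adjustment set exists and the spectrum is bounded. In linear Gaussian models we have found the optimal length up to constants and the optimal number of rows exactly. Assuming faithfulness improves neither. The number of bad controls governs both, and a small neighbourhood of the treatment and outcome does not bound that number.

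The results have limits. The algorithm takes $k$, $m$ and $\kappa$ as inputs, and its constants grow quickly and have not been tuned for practice. Theorem 4 gives upper bounds only. The sharp nonparametric rates remain open, as does the rate when every vertex of the MAG has bounded degree.

## References

[1] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.* 16, 1965.

[2] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 2017.

[3] T.-H. Chang, Z. Guo and D. Malinsky. Post-selection inference for causal effects after causal discovery. arXiv:2405.06763.

[4] D. Cheng, J. Li, L. Liu, J. Liu, K. Yu and T. D. Le. Causal query in observational data with hidden variables. *ECAI*, 2020. arXiv:2001.10269.

[5] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

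[6] D. Entner, P. Hoyer and P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, 2013.

[7] P. Frankl. An extremal problem for two families of sets. *European J. Combin.* 3, 1982.

[8] A. Ghosh and D. Rothenhäusler. Which covariates to adjust for? Specification-robust causal inference in observational studies. arXiv:2505.08729.

[9] H. Kang, Y. Lee, T. T. Cai and D. S. Small. Two robust tools for inference about causal effects with invalid instruments. *Biometrics* 78, 2022.

[10] Z. Li, X. Guo, F. Xie, Y. Zeng, H. Zhang and Z. Geng. Local learning for covariate selection in nonparametric causal effect estimation with latent variables. *NeurIPS*, 2025.

[11] Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang and K. Zhang. Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548.

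[12] M. H. Maathuis, M. Kalisch and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Ann. Statist.* 37, 2009.

[13] D. Malinsky and P. Spirtes. Estimating bounds on causal effects in high-dimensional and possibly confounded systems. *Int. J. Approx. Reason.* 88, 2017.

[14] B. Monien. How to find long paths efficiently. *Ann. Discrete Math.* 25, 1985.

[15] J. W. Pratt. Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 1961.

[16] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Ann. Statist.* 30, 2002.

[17] J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. *Biometrika* 90, 2003.

[18] W. Sierpiński. Sur les décompositions de nombres rationnels en fractions primaires. *Mathesis* 65, 1956.

[19] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

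[20] P. Spirtes and J. Zhang. A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. *Statist. Sci.* 29, 2014.

[21] D. Strieder and M. Drton. Confidence in causal inference under structure uncertainty in linear causal models with equal variances. *J. Causal Inference* 11, 2023.

[22] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 2013.

[23] J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.
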